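\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Globally optimal opinion shaping in unknown social networks at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who wants to move public opinion by acting on a few agents seldom knows who listens to whom. Borkar and Reiffers-Masson showed that the best allocation of a budget can nevertheless be learned from observed interactions. Their guarantee is asymptotic, and it is global only for a concave objective. We remove both restrictions. Firstly, we give a scheme with no tuning parameter whose control at time $k$ is, in expectation, within $C\sqrt{d\tau/k}$ of the global optimum. Here $d$ is the number of controlled agents, $\tau$ is the mean time needed to trace an opinion to its source, and $C$ is an absolute constant. The constraints are arbitrary, and so is the effect of the control on the agents' messages and susceptibilities. It suffices to watch one agent at a time. Secondly, when all interactions are recorded, we replace $\tau$ by a bottleneck time that can be smaller by a factor of the order of the population, at the price of an exponentially decaying remainder. For concave responses with curvature the rate becomes $1/k$. Thirdly, we prove lower bounds that match these rates up to absolute constants.
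\end{abstract}

\section{Introduction}

A campaign for saving energy or using public transport can address only a small part of a population, and relies on imitation to reach the rest. How its budget should be split depends on who imitates whom. This information usually has to be gathered while the campaign runs. The practical question is therefore how long a planner must watch a network before acting almost as well as if it were known.

We study this question in the model of Borkar and Reiffers-Masson \cite{BR}. Agents repeatedly poll a random neighbor and copy her opinion. Some agents are \textit{stubborn} and never change their mind. Some are \textit{controlled}: with a certain probability, called their susceptibility, they adopt a message of the planner instead. The planner observes the polls, does not know their law, and wants to maximize the average opinion in the long run.

The main theorem of \cite{BR} (Theorem 1 of the arXiv version, to which we refer throughout) says that a two-time scale gradient scheme is almost surely asymptotically optimal when susceptibilities are fixed and messages are concave in the budget. That work leaves three gaps. (1) There is no rate of convergence. (2) If the control also acts on the susceptibilities, only a local optimum is guaranteed, and annealing is suggested as a remedy. (3) The variant that monitors few agents maximizes a surrogate objective, so its limit need not be optimal. We address all three with one estimator. It follows opinions back to their sources, retains only their passages through the controlled agents, and fits a small Markov chain to these records.

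\subsection{Organization and Main Results}

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:model} sets up the problem. Section \ref{sec:alg} describes the estimator and three ways of supplying it with data. Section \ref{sec:conv} is the core of the paper. There we show that, with $d$ controlled agents, $m$ records determine the payoffs of \emph{all} controls simultaneously to within
\[
C\sqrt{\frac{d+\log(1/\delta)}{m}}
\]
with probability $1-\delta$ (Proposition \ref{prop:unif}). The fitted chain has of order $d^2$ parameters and the records can be arbitrarily long, yet $C$ is an absolute constant. From this we deduce Theorem \ref{thm:main}, which gives global optimality, almost surely and in finite time, without concavity or even continuity. Section \ref{sec:concave} gives better rates in the concave model. Section \ref{sec:lower} shows that the rate $\sqrt{d\tau/k}$ of Theorem \ref{thm:main} cannot be improved even under the hypotheses of \cite{BR}. Thus, in the minimax sense, the non-concave problem needs no more observation than the concave one, up to a constant. Section \ref{sec:further} lists open questions.

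These results concern the amount of observation needed. Unlike the schemes of \cite{BR}, ours is centralized and model-based. By time $k$ it has solved $O(\log k)$ instances of the shaping problem on a \emph{known} chain with $O(d)$ states. In the concave model each instance is a separable concave program. In general it can be NP-hard \cite{CL}.

\section{Related works}\label{sec:rel}

Three lines of work bear on our problem. The first optimizes opinions in a known network, by targeted messages \cite{BOY}, by freezing opinions \cite{BKNN}, or by changing susceptibilities \cite{AKPT,CL}. Sampling absorbed random walks is a standard tool there when susceptibilities are fixed; see, e.g., \cite{WZZ}.

The second learns while it controls. The closest work is \cite{BR}, from which we take the model, the shortest path representation and the idea of relaying tagged tokens. Paul et al.\ \cite{Paul} treat the complementary case of a known network with unknown susceptibilities.

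The third seeks guarantees for reinforcement learning that do not degrade with the horizon. For the plug-in estimator, the bounds of Ren et al.\ \cite{Ren} are logarithmic in the horizon, and the bounds of Yin and Wang \cite{YW}, which are uniform over classes of policies, are polynomial in it. Both involve the smallest visitation probability. For online episodic problems with $S$ states, $A$ actions and $K$ episodes, Zhou et al.\ \cite{Zhou} obtain the horizon-free regret $\widetilde O(\sqrt{SAK}+S^8A^3)$. These papers treat general Markov decision processes, which we do not. We exploit the fact that our control can only stop the chain. This lets us remove the horizon, the coverage condition, the logarithms and the lower order terms together, uniformly over all controls. Uniformity is what allows arbitrary constraints that couple the agents.

Several ingredients are borrowed. Running a walk on stored transitions is the stack construction of \cite{PW}, used for offline evaluation in \cite{Mandel}. Lemma \ref{lem:kac} is Khas'minskii's moment bound \cite{Khas}. Lemma \ref{lem:cover} combines Warren's theorem \cite{Warren} with Dudley's packing argument \cite{Dudley}; compare \cite{ZK}, whose more general covering bounds involve the ambient dimension. Bounding a total variance through powers of the value function follows \cite{LH,ZJD}. Fast rates under exp-concavity are familiar in learning theory \cite{KL}, and our lower bounds use Assouad's method \cite{Tsy}. We know of no earlier finite-time bound, upper or lower, for the problem of \cite{BR}.

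\section{Preliminaries and model}\label{sec:model}

The set $\SA$ of $n$ agents is partitioned into the controlled agents $S$, with $|S|=d\ge1$, the stubborn agents $S_0$ and the uncontrolled agents $S_1$. The polling matrix $P=[p_{ij}]$ is stochastic and \textit{unknown}. The planner picks controls from a nonempty set $\U$. The partition, the stubborn opinions $h(i)\in[0,1]$ and the maps $\alpha_i,w_i:\U\to[0,1]$, $i\in S$, are \textit{known}. Nothing else is assumed about $\U$ or these maps. The letters $C,c$ denote positive absolute constants whose values may change.

\textbf{Opinion dynamics:} At each time $k\ge1$ a set $Z_k\subseteq S\cup S_1$ is activated. The sets $Z_k$ are i.i.d., and $q_i:=\Pr(i\in Z_k)>0$ for $i\notin S_0$. This covers both synchronous and one-at-a-time updates. Each activated agent $i$ independently polls an agent drawn from $p_{i\cdot}$. If $i\in S_1$, she adopts the polled opinion. If $i\in S$ and the control is $u$, she adopts $w_i(u)$ with probability $\alpha_i(u)$ and the polled opinion otherwise. As in \cite{BR}, the planner can observe who polls whom.

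Put $a_i:=\inf_{u\in\U}\alpha_i(u)$. We assume throughout:
\begin{itemize}
\item[(A)] From every agent, the chain with matrix $P$ can reach $S_0\cup\{i\in S:a_i>0\}$.
\end{itemize}
Under a constant control $u$, the expected opinions then converge to the unique solution $x^*(u)$ of
\begin{equation}\label{eq:fp}
x_i=\begin{cases}
\alpha_i(u)w_i(u)+(1-\alpha_i(u))\sum_jp_{ij}x_j,& i\in S,\\
\sum_jp_{ij}x_j,& i\in S_1,\\
h(i),& i\in S_0.
\end{cases}
\end{equation}

\textbf{Optimization problem:} The payoff and the loss of a control are
\[
F(u):=\frac1n\sum_{i\in\SA}x_i^*(u),\qquad L(u):=\sup_{v\in\U}F(v)-F(u).
\]
A learning scheme chooses $u(k)\in\U$ from the observations up to time $k$, and aims to make $L(u(k))$ small.

\textbf{The concave model:} We use this name for the setting of Theorem 1 of \cite{BR}. There $\U=\{u\in\mathbb R_+^S:\sum_iu_i\le M\}$, each $\alpha_i\in(0,1)$ is constant, and $w_i$ is a concave, increasing, continuously differentiable function of $u_i$ alone. The non-concave model of \cite{BR}, in which $\alpha_i$ depends on $u_i$, is another special case of ours.

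\section{Reinforcement learning scheme}\label{sec:alg}

\subsection{Equivalent stopped Markov chain}

A \textit{token} is launched at a uniformly random agent. On each arrival at an agent $i$, the launch included, it does the following.
\begin{enumerate}
\item If $i\in S_0$, it ends, in state $\mathbf 1$ with probability $h(i)$ and in state $\mathbf 0$ otherwise.
\item If $i\in S$, it ends in state $\partial_i$ with probability $a_i$.
\item If it has not ended, it \textit{requests a poll of $i$} and moves to the polled agent.
\end{enumerate}
Let $G_{ji}$ be the expected number of polls of $i$ requested by a token launched at $j$. It is finite by (A). With $\ell_i:=\frac1n\sum_jG_{ji}$, define
\[
\tau:=\sum_{i\notin S_0}\frac{\ell_i}{q_i},\qquad
\kappa:=\max_{i\notin S_0}\frac{\ell_i}{q_i},\qquad
\Lambda:=\max_{i\notin S_0}\frac{1+G_{ii}}{q_i}.
\]
Thus $\tau$ is the mean lifetime of a token that waits for each poll it needs, and $\kappa$ is the largest contribution of one agent to it. We exclude the trivial case $\tau=0$. Always $\tau/n\le\kappa\le\tau$. For example, suppose $q_i\ge1/n$ and $\sum_{j\notin S_0}p_{ji}\le1-\epsilon$ for all $i\notin S_0$. Then $\ell_i\le\frac1n+\sum_{j\notin S_0}\ell_jp_{ji}$ gives $\kappa\le1/\epsilon$, whatever $n$ is. The algorithms do not use $\tau$, $\kappa$ or $\Lambda$.

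The \textit{record} of a token consists of a start symbol $o$, its successive arrivals in $S$ (with repetitions), and its final state. Let $X:=\{o\}\cup S$, and let $\bar X$ be $X$ together with the final states $\mathbf 0,\mathbf 1$ and $\partial_i$, $i\in S$. By the strong Markov property, the record is a Markov chain $(Y_t)$ on $\bar X$ that starts at $o$ and ends on leaving $X$. Denote its transition matrix by $Q$.

Given $\beta\in[0,1]^X$ and $r\in[0,1]^{\bar X}$, stop this chain with probability $\beta_x$ at each visit to $x\in X$, and pay $r_x$ if it stops or ends at $x$. The expected payment $V(x)$ from state $x$ satisfies
\begin{equation}\label{eq:dp}
V(x)=\beta_xr_x+(1-\beta_x)QV(x)\quad(x\in X),\qquad V(x)=r_x\quad(x\notin X).
\end{equation}
Write $J(\beta,r):=V(o)$.

\begin{lemma}\label{lem:rep}
For $u\in\U$, define $\beta(u)$ by $\beta_o=0$ and $\beta_i=(\alpha_i(u)-a_i)/(1-a_i)$, with $0/0=0$. Define $r(u)$ by $r_i=r_{\partial_i}=w_i(u)$, $r_{\mathbf 1}=1$ and $r_{\mathbf 0}=r_o=0$. Then $F(u)=J(\beta(u),r(u))$.
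\end{lemma}
\begin{proof}
At each arrival at $i\in S$, the token is stopped or ends with total probability $\beta_i+(1-\beta_i)a_i=\alpha_i(u)$, and is then paid $w_i(u)$. So its expected payment, as a function of the agent where it is launched, solves \eqref{eq:fp}. Now average over that agent.
\end{proof}

\textbf{The estimator:} Let $N_{xy}$ be the number of transitions $x\to y$ in the first $m$ records, and $N_x:=\sum_yN_{xy}$. Put $\hat Q_{xy}:=N_{xy}/N_x$; if $N_x=0$, put $\hat Q_{x\mathbf 0}:=1$. The chain $\hat Q$ can leave $X$ from every state, because each record does. Define $\hat J$ from $\hat Q$ as $J$ was defined from $Q$, and set $\hat F_m(u):=\hat J(\beta(u),r(u))$. Let $\hat u_m\in\U$ be any function of the counts such that
\begin{equation}\label{eq:erm}
\hat F_m(\hat u_m)\ge\sup_{u\in\U}\hat F_m(u)-1/m .
\end{equation}

\subsection{First algorithm}

In this algorithm and the next, tokens exist only in the planner's memory and the network is observed passively. The planner keeps one queue per agent, starts with any control, and does the following at each time.
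\begin{enumerate}
\item Append each new poll to the queue of the agent who made it.
\item Advance the current token. A request for a poll of $i$ is served by removing the oldest entry in the queue of $i$. When a token ends, launch the next. Pause when a request meets an empty queue.
\item Whenever the number $m$ of completed records reaches a power of two, switch to $\hat u_m$.
\end{enumerate}

\subsection{Second algorithm}

This is the first algorithm without the queues. A request for a poll of $i$ is served at the next activation of $i$, and all other polls are ignored. The planner therefore watches a single agent at any moment. Its memory of the past consists of $O(d^2)$ counters, the position of the token and the last symbol of the current record.

\subsection{An alternative scheme with probing}

Suppose, as in the probing schemes of \cite{BR}, that tokens can be injected at uniformly random agents and are relayed by the agents themselves. Each token carries the last symbol of its record as a tag. The counts $N_{xy}$ can then be compiled from reports by agents of $S\cup S_0$ alone. After $m$ independent tokens the planner uses $\hat u_m$. By Lemma \ref{lem:rep} this scheme targets the true payoff, although no agent of $S_1$ is monitored.

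\section{Convergence analysis}\label{sec:conv}

We first study $m$ independent records, and afterwards the time needed to collect them. Let $g_x$ be the expected number of visits of one record to $x\in X$, and let $\phi(B)$ be the probability that it visits $B\subseteq X$. There are two obstacles. The counts $N_x$ need not be close to $mg_x$, since a state may be reached rarely and then revisited many times. Also, a grid on the controls would have to be refined as the records get longer. Lemma \ref{lem:bad} deals with the first obstacle, and Lemmas \ref{lem:cover} and \ref{lem:chain} with the second.

\begin{lemma}\label{lem:kac}
Let $(c_t)$ be nonnegative and adapted to $(\mathcal F_t)$, with $E[\sum_{t'\ge t}c_{t'}\mid\mathcal F_t]\le\gamma$ for all $t$. Let $A=\sum_tc_t$. For $0<\lambda<1/\gamma$,
\[
Ee^{\lambda A}\le\exp\Big(\frac{\lambda\,EA}{1-\lambda\gamma}\Big),\qquad
Ee^{-\lambda A}\le\exp\big(-\lambda(1-\lambda\gamma)EA\big).
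\]
\end{lemma}
\begin{proof}
We have $A^j\le j!\sum_{t_1\le\dots\le t_j}c_{t_1}\cdots c_{t_j}$. Condition on $\mathcal F_{t_{j-1}}$, sum over $t_j$, and repeat. This gives $EA^j\le j!\gamma^{j-1}EA$. The first bound follows from the exponential series, and the second from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.
\end{proof}

Let $B^+:=\{x\in X:N_x>2mg_x\}$, $B^-:=\{x\in X:N_x<mg_x/2\}$ and $B^*:=B^+\cup B^-$. This random set may be large, but a fresh record is unlikely to visit it.

\begin{lemma}\label{lem:bad}
For $s\ge0$, with probability at least $1-\frac12e^{-s}$ we have $\phi(B^*)\le32(d+s+3)/m$.
\end{lemma}
\begin{proof}
Fix a deterministic $B\subseteq X$. For $x\in B$, let $e(x)$ be the probability that the chain started at $x$ does not visit $B$ at any positive time. Let $e=0$ off $B$, and $A:=\sum_te(Y_t)$. Decomposing according to the last visit to $B$ shows that, from any starting state, the mean of $A$ is the probability of visiting $B$. Hence Lemma \ref{lem:kac} applies with $\gamma=1$, and $EA=\sum_xg_xe(x)=\phi(B)$.

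The variable $\Sigma:=\sum_xN_xe(x)$ is a sum of $m$ independent copies of $A$. If $B^+=B$ then $\Sigma\ge2m\phi(B)$, and if $B^-=B$ then $\Sigma\le m\phi(B)/2$. Exponential Markov inequalities with $\lambda=1/4$ give
\[
\Pr(B^+=B)\le e^{-m\phi(B)/6},\qquad\Pr(B^-=B)\le e^{-m\phi(B)/16}.
\]
Sum both bounds over the at most $2^{d+1}$ sets with $\phi(B)>16(d+s+3)/m$. The total is at most $2^{d+2}e^{-d-s-3}\le\frac12e^{-s}$. Finally, $\phi(B^*)\le\phi(B^+)+\phi(B^-)$.
\end{proof}

We next use Warren's theorem \cite{Warren}: if $l\ge p$, then $l$ real polynomials of degree at most $b$ in $p$ variables realize at most $(4ebl/p)^p$ sign vectors in $\{-1,1\}^l$.

\begin{lemma}\label{lem:cover}
Let $\Phi$ be a polynomial map of degree at most two from $\mathbb R^p$ to a Euclidean space, and let $0<\epsilon\le1$. The part of its image in the unit ball can be covered by $(160/\epsilon)^{3p}$ balls of radius $2\epsilon$.
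\end{lemma}
\begin{proof}
Let $v_1,\dots,v_K$ be unit vectors of the form $\Phi(\vartheta)/|\Phi(\vartheta)|$ at mutual distances at least $\epsilon$. For a standard Gaussian vector $\xi$, the products $\langle\xi,v_i\rangle$ and $\langle\xi,v_j\rangle$ have opposite signs with probability $\angle(v_i,v_j)/\pi\ge\epsilon/\pi$. Take $l=\max\{p,\lceil2\pi\epsilon^{-1}\log K\rceil\}$ independent copies of $\xi$. The expected number of pairs that none of them separates is at most $\binom K2e^{-l\epsilon/\pi}<1$.

So there are $\xi_1,\dots,\xi_l$ such that the polynomials $\langle\xi_t,\Phi(\cdot)\rangle$ realize at least $K$ sign vectors in $\{-1,1\}^l$. Put $y=K^{1/p}$. Warren's theorem and $\log y\le\sqrt y$ give
\[
y\le8el/p\le8e\,(1+2\pi\epsilon^{-1}\log y)\le160\sqrt y/\epsilon .
\]
Thus $K\le(160/\epsilon)^{2p}$. For a maximal family $(v_i)$, the balls of radius $2\epsilon$ around the points $j\epsilon v_i$, with integers $0\le j\le1/\epsilon$, form the required cover.
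\end{proof}

For $f:X\times\bar X\to\mathbb R$, let
\[
\|f\|_g^2:=\sum_{x,y}g_xQ_{xy}f(x,y)^2,\qquad\|f\|:=\max\{\|f\|_g,\|f\|_\infty\}.
\]
List the transitions of the $m$ records in order, and keep only the first $\lfloor2mg_x\rfloor$ transitions out of each $x$. Let $\Xi(f)$ be the sum of $f(x,y)$ over the kept transitions $x\to y$. For $\rho\in[0,1]^X$ and $U\in[0,1]^{\bar X}$, define
\[
f_{\rho,U}(x,y):=\rho_x\big(U(y)-QU(x)\big).
\]
With $\Var_xU:=Q(U^2)(x)-(QU(x))^2$, we have $\|f_{\rho,U}\|_g^2=\sum_xg_x\rho_x^2\Var_xU$. Let $\mathcal H$ be the class of these functions with $\|f_{\rho,U}\|_g\le1$, and put $\Delta:=\frac1m\sup_{f\in\mathcal H}|\Xi(f)|$.

\begin{lemma}\label{lem:chain}
For $s\ge0$, with probability at least $1-\frac12e^{-s}$,
\[
\Delta\le C\Big(\sqrt{\frac{d+s}m}+\frac{d+s}m\Big).
\]
\end{lemma}
\begin{proof}
Freedman's inequality \cite{Freedman} states that a martingale started at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $v$, ever reaches $a>0$ with probability at most $\exp(-a^2/(2v+2ba))$.

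Suppose $\sum_yQ_{xy}f(x,y)=0$ for all $x$. Whether a transition is kept is known before its endpoint is drawn. So $\Xi(f)$ is the final value of such a martingale, with $b=\|f\|_\infty$ and $v=2m\|f\|_g^2$. Therefore
\begin{equation}\label{eq:freed}
\Pr\big(|\Xi(f)|>2\|f\|(\sqrt{mt}+t)\big)\le2e^{-t},\qquad t>0 .
\end{equation}
This applies to differences of elements of $\mathcal H$.

Next we cover $\mathcal H$. The map $(\rho,U)\mapsto(\sqrt{g_xQ_{xy}}\,f_{\rho,U}(x,y))_{x,y}$ is quadratic in $p=3d+4$ variables. By Lemma \ref{lem:cover}, for $\epsilon\le1$ the class $\mathcal H$ splits into $(C/\epsilon)^{3p}$ parts of $\|\cdot\|_g$-diameter at most $\epsilon$. Since
\[
\|f_{\rho,U}-f_{\rho',U'}\|_\infty\le\|\rho-\rho'\|_\infty+2\|U-U'\|_\infty,
\]
it also splits into $(C/\epsilon)^p$ parts of $\|\cdot\|_\infty$-diameter at most $\epsilon$. Intersect the two partitions. For each $j\ge1$ we obtain a $2^{-j}$-net $\mathcal H_j\subseteq\mathcal H$ for the norm $\|\cdot\|$ with $\log|\mathcal H_j|\le C_1dj$, where $C_1$ is absolute. As $\|f\|\le1$ on $\mathcal H$, we can take $\mathcal H_0=\{0\}$.

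For $f\in\mathcal H$, let $f_j$ be a nearest point of $\mathcal H_j$. Then $\|f_j-f_{j-1}\|\le3\cdot2^{-j}$. Since $\Xi$ is a.s.\ a finite sum, $\Xi(f)=\sum_{j\ge1}\Xi(f_j-f_{j-1})$. At level $j$ there are at most $e^{2C_1dj}$ possible differences. Apply \eqref{eq:freed} to each of them with $t_j=s+2C_1dj+2j$. Outside an event of probability $\sum_{j\ge1}2e^{-s-2j}\le\frac12e^{-s}$, we get
\[
m\Delta\le\sum_{j\ge1}6\cdot2^{-j}(\sqrt{mt_j}+t_j)\le C\big(\sqrt{m(d+s)}+d+s\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:unif}
Given $m$ independent records and $s\ge0$, with probability at least $1-e^{-s}$,
\[
\sup_{\beta\in[0,1]^X,\ r\in[0,1]^{\bar X}}|\hat J(\beta,r)-J(\beta,r)|\le C\sqrt{\frac{d+s}m}.
\]
\end{proposition}
\begin{proof}
Work on the events of Lemmas \ref{lem:bad} and \ref{lem:chain}; the rest of the argument is deterministic. The left side is at most $1$. We may therefore assume that $(d+s)/m$ is below a small absolute constant, so that $\Delta\le1/4$. In Steps 1--3 we fix $(\beta,r)$ with $\beta=1$ on $B^*$.

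\textit{Step 1: the empirical flow.} Every record leaves a state of $X$ as often as it arrives there, so $N_y=m1_{y=o}+\sum_xN_x\hat Q_{xy}$ for $y\in X$. This linear system has a unique solution, because $X$ is transient under $\hat Q$. Hence $N_x/m$ is the expected number of visits to $x$ of the chain $\hat Q$ started at $o$.

Now stop that chain according to $\beta$. Let $z_x$ be its expected number of departures from $x$, with $z=0$ off $X$. Let $\mu_x$ be the probability that it stops or ends at $x$. Stopping only shortens paths, so $z_x=\rho_xN_x/m$ for some $\rho\in[0,1]^X$. Since $z=0$ on $B^*$, we can take $\rho=0$ there.

For $x\notin B^*$, all transitions out of $x$ are kept, and $g_x\rho_x^2\le2\rho_xN_x/m=2z_x$. So, for every $U\in[0,1]^{\bar X}$,
\[
\frac{\Xi(f_{\rho,U})}m=\sum_{x\in X}z_x(\hat Q-Q)U(x),\qquad
\|f_{\rho,U}\|_g^2\le2W(U),\quad\text{where }W(U):=\sum_{x\in X}z_x\Var_xU .
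\]
Dividing $\rho$ by $\max\{1,\|f_{\rho,U}\|_g\}$ produces an element of $\mathcal H$. Consequently
\begin{equation}\label{eq:key}
\Big|\sum_{x\in X}z_x(\hat Q-Q)U(x)\Big|\le\Delta\max\big\{1,\sqrt{2W(U)}\big\}.
\end{equation}

\textit{Step 2: two balance relations.} The expected number of arrivals at $x$ is $z_x+\mu_x$. Counting arrivals by where they come from gives
\begin{equation}\label{eq:flow}
\sum_{x\in\bar X}(z_x+\mu_x)U(x)=U(o)+\sum_{x\in X}z_x\hat QU(x).
\end{equation}
Let $V\in[0,1]^{\bar X}$ be the value function \eqref{eq:dp} of the \emph{true} chain. On $X$ we have $\mu_x=\beta_x(z_x+\mu_x)$. So \eqref{eq:dp} and convexity of the square give, for all $x\in\bar X$,
\[
(z_x+\mu_x)V(x)=\mu_xr_x+z_xQV(x),\qquad(z_x+\mu_x)V(x)^2\le\mu_x+z_x(QV(x))^2,
\]
where the terms with $Q$ are absent off $X$. Insert these in \eqref{eq:flow} with $U=V$ and $U=V^2$ respectively. Since $\sum_x\mu_xr_x=\hat J(\beta,r)$ and $\sum_x\mu_x=1$, we find
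\begin{align}
\hat J(\beta,r)-J(\beta,r)&=\sum_{x\in X}z_x(\hat Q-Q)V(x),\label{eq:err}\\
W(V)&\le1+\sum_{x\in X}z_x(Q-\hat Q)(V^2)(x).\label{eq:var}
\end{align}

\textit{Step 3: the variance bounds itself.} The square is $2$-Lipschitz on $[0,1]$, so $W(V^2)\le4W(V)$. Then \eqref{eq:key} and \eqref{eq:var} give $W(V)\le1+\frac14\max\{1,\sqrt{8W(V)}\}$, which forces $W(V)\le2$. By \eqref{eq:key} and \eqref{eq:err},
\begin{equation}\label{eq:good}
|\hat J(\beta,r)-J(\beta,r)|\le2\Delta\qquad\text{whenever }\beta=1\text{ on }B^*.
\end{equation}

\textit{Step 4: arbitrary $\beta$.} Let $\hat\phi(B^*)$ be the probability that the chain $\hat Q$ started at $o$ visits $B^*$. Taking $\beta=r=1_{B^*}$ in \eqref{eq:good} gives $\hat\phi(B^*)\le\phi(B^*)+2\Delta$. For any $\beta$, put $\beta'=\max\{\beta,1_{B^*}\}$. The two stopping rules agree on paths that avoid $B^*$. So replacing $\beta$ by $\beta'$ changes $J$ by at most $\phi(B^*)$, and $\hat J$ by at most $\hat\phi(B^*)$. Applying \eqref{eq:good} to $\beta'$, we obtain
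\[
|\hat J(\beta,r)-J(\beta,r)|\le2\phi(B^*)+4\Delta .
\]
Lemmas \ref{lem:bad} and \ref{lem:chain} complete the proof.
\end{proof}

It remains to convert records into time. Let $T_m$ be the time at which the $m$-th record is completed.

\begin{lemma}\label{lem:time}
In the first and second algorithms, the records are independent copies of $(Y_t)$ and $ET_m\le m\tau$. Almost surely $T_m/m\to\theta$, where $\theta=\kappa$ for the first algorithm and $\theta=\tau$ for the second. For the first algorithm,
\begin{equation}\label{eq:time}
\Pr(T_m>k)\le2ne^{-k/(8\Lambda)}\qquad\text{if }m\le k/(8\kappa).
\end{equation}
\end{lemma}
\begin{proof}
Activations and polls do not depend on the control. In the second algorithm, a request at $i$ is answered by a fresh draw from $p_{i\cdot}$ after a geometric time of mean $1/q_i$. So the tokens and their lifetimes are i.i.d., with mean lifetime $\tau$. This proves the claims about it.

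For the first algorithm, realize the successive polls of each agent $i$ as an i.i.d.\ sequence with law $p_{i\cdot}$. These sequences are independent of each other and of the activations. A request reads the first unread entry of one sequence, chosen on the basis of the entries already read and the planner's coins. So the tokens are i.i.d.\ and independent of the activations.

Let $R_i$ be the number of polls of $i$ requested by the first $m$ tokens, and let $t_i(j)$ be the time of the $j$-th activation of $i$, with $t_i(0)=0$. Then $T_m=\max_it_i(R_i)$. Bounding the maximum by the sum gives $ET_m\le\sum_im\ell_i/q_i=m\tau$. The strong law gives $T_m/m\to\kappa$.

Since $G_{ji}\le G_{ii}$ for all $j$, Lemma \ref{lem:kac} applies, with $\gamma=1+G_{ii}$, to the number of polls of $i$ requested by one token. If $m\le k/(8\kappa)$, then $m\ell_i\le kq_i/8$. Taking $\lambda=1/(2\gamma)$,
\[
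\Pr(R_i\ge kq_i/2)\le\exp\Big(\frac{m\ell_i}\gamma-\frac{kq_i}{4\gamma}\Big)\le e^{-k/(8\Lambda)}.
\]
By the Chernoff bound, $i$ is activated at most $kq_i/2$ times by time $k$ with probability at most $e^{-kq_i/8}\le e^{-k/(8\Lambda)}$. A union bound over $i$ gives \eqref{eq:time}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every network, every control set $\U$ and all maps $\alpha_i,w_i:\U\to[0,1]$ satisfying (A).
\begin{enumerate}
\item[(i)] In all three schemes, for $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
L(\hat u_m)\le C\sqrt{\frac{d+\log(1/\delta)}m}.
\]
\item[(ii)] In the first and second algorithms, for all $k\ge1$,
\[
EL(u(k))\le C\sqrt{d\tau/k}.
\]
\item[(iii)] In the first algorithm, for all $k\ge1$, also
\[
EL(u(k))\le C\sqrt{d\kappa/k}+2ne^{-k/(8\Lambda)}.
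\]
\item[(iv)] Both algorithms are almost surely asymptotically globally optimal. With $\theta$ as in Lemma \ref{lem:time}, almost surely $L(u(k))\le C\sqrt{\theta(d+\log\log k)/k}$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:erm}, $L(\hat u_m)\le2\sup_u|\hat F_m(u)-F(u)|+1/m$. Apply Lemma \ref{lem:rep} and Proposition \ref{prop:unif}.

(ii) Write $L_j:=L(\hat u_{2^j})$. Integrating the tail bound (i) gives $(EL_j^4)^{1/4}\le C\sqrt{d2^{-j}}$. On the event $\{T_{2^j}\le k<T_{2^{j+1}}\}$ we have $L(u(k))=L_j$. By Markov's inequality this event has probability at most $\min\{1,2^{j+1}\tau/k\}$. Also $\Pr(T_1>k)\le\min\{1,\tau/k\}$. H\"older's inequality now yields
\[
EL(u(k))\le\sqrt{\tau/k}+C\sum_{j\ge0}\sqrt{d2^{-j}}\,\min\{1,2^{j+1}\tau/k\}^{3/4}.
\]
The terms decay geometrically on both sides of $2^j\approx k/\tau$, so the sum is at most $C\sqrt{d\tau/k}$.

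(iii) We may assume $k\ge8\kappa$, because $L\le1$. Let $j_0$ be the largest integer with $2^{j_0}\le k/(8\kappa)$. If $T_{2^{j_0}}\le k$, then $L(u(k))=L_j$ for some $j\ge j_0$. Hence, by \eqref{eq:time},
\begin{equation}\label{eq:convert}
EL(u(k))\le2ne^{-k/(8\Lambda)}+\sum_{j\ge j_0}EL_j .
\end{equation}
The claim follows from $EL_j\le C\sqrt{d2^{-j}}$ and $2^{j_0}>k/(16\kappa)$.

(iv) Use (i) with $\delta=(j+2)^{-2}$. By the Borel--Cantelli lemma, almost surely $L_j\le C\sqrt{(d+\log j)2^{-j}}$ for all large $j$. Since $T_m/m\to\theta$, the index $j$ in use at a large time $k$ satisfies $k/(4\theta)\le2^j\le2k/\theta$.
\end{proof}

Because Proposition \ref{prop:unif} is uniform, approximate solvers can be used as well. If a solver attains a fraction $\gamma\le1$ of $\sup\hat F_m$, then with probability at least $1-\delta$ its true payoff is at least $\gamma\sup F-C\sqrt{(d+\log(1/\delta))/m}$.

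\section{The concave model}\label{sec:concave}

When susceptibilities are constant, $\beta(u)=0$ and the analysis becomes elementary. Let $\pi_i$ be the probability that a token ends in $\partial_i$, and $\hat\pi_i$ the fraction of the first $m$ tokens that do. By Step 1 above, the chain $\hat Q$ ends in $\partial_i$ with probability $\sum_x(N_x/m)\hat Q_{x\partial_i}=\hat\pi_i$. So, up to terms that do not depend on $u$,
\[
F(u)=\sum_{i\in S}\pi_iw_i(u_i),\qquad\hat F_m(u)=\sum_{i\in S}\hat\pi_iw_i(u_i).
\]
The first algorithm then benefits, without modification, from a small budget or from curvature.

\begin{theorem}\label{thm:concave}
Consider the first algorithm in the concave model.
\begin{enumerate}
\item[(a)] If every $w_i$ is $K$-Lipschitz, then $EL(u(k))\le C\sqrt{(1+KM)\kappa/k}+2ne^{-k/(8\Lambda)}$.
\item[(b)] If every $e^{\eta w_i}$ is concave, where $0<\eta\le1$, then $EL(u(k))\le Cd\kappa/(\eta k)+2ne^{-k/(8\Lambda)}$.
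\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:convert} it suffices to bound $EL(\hat u_m)$ by $C\sqrt{(1+KM)/m}$ and by $Cd/(\eta m)$ respectively. Let $u^*$ maximize $F$, and put $D_i:=w_i(u_i^*)-w_i(\hat u_{m,i})$. Then $L(\hat u_m)=\sum_i\pi_iD_i$.

(a) By \eqref{eq:erm}, $L(\hat u_m)\le\sum_i(\pi_i-\hat\pi_i)D_i+1/m$. We have $\sum_iD_i^2\le\sum_i|D_i|\le2KM$ and $E\sum_i(\pi_i-\hat\pi_i)^2\le1/m$. The Cauchy--Schwarz inequality gives the claim.

(b) Concavity of $e^{\eta w_i}$ shows that, at the midpoint of $u_i^*$ and $\hat u_{m,i}$, the function $w_i$ exceeds the mean of its two end values by at least $\eta^{-1}\log\cosh(\eta D_i/2)\ge\eta D_i^2/10$. The midpoint of $u^*$ and $\hat u_m$ is feasible. Comparing it with $u^*$ under $F$, and with $\hat u_m$ under $\hat F_m$, gives
\[
\sum_i\pi_iD_i\ge\frac\eta5\sum_i\pi_iD_i^2,\qquad\frac2m-\sum_i\hat\pi_iD_i\ge\frac\eta5\sum_i\hat\pi_iD_i^2 .
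\]
Let $R$ be the sum of the two left sides, so that $L(\hat u_m)\le R$. Let $\chi:=\sum_{i:\pi_i>0}(\pi_i-\hat\pi_i)^2/(\pi_i+\hat\pi_i)$. By Cauchy--Schwarz, $R\le2/m+\sqrt{5\chi R/\eta}$, whence $R\le4/m+5\chi/\eta$. Finally, $E\chi\le\sum_{i:\pi_i>0}\Var(\hat\pi_i)/\pi_i\le d/m$.
\end{proof}

The response $w(x)=x/(x+0.1)$ used in the experiments of \cite{BR} satisfies $w''+(w')^2\le0$. So (b) applies to it with $\eta=1$.

\section{Lower bounds}\label{sec:lower}

Let $d$ be even and $n\ge2d+2$. Consider the concave model with $\alpha_i=1/2$, a common response $w$, one stubborn agent of opinion $0$, and $q_i=q$ for all other agents. Let $\mathcal P$ be either of two classes of polling matrices:
\[
\{P:\tau\le t\},\ \text{ where }t\ge3/q;\qquad\text{or}\qquad\{P:\kappa\le t,\ \Lambda\le2nt\},\ \text{ where }t\ge1/(dq).
\]

\begin{theorem}\label{thm:lower}
The following hold for every $k\ge1$ and every learning scheme, even one that observes all polls and all opinions.
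\begin{enumerate}
\item[(a)] Let $M=d/2$, and let $w(x)=x/2$ for $x\le1$ and $w(x)=1-e^{1-x}/2$ for $x\ge1$. Then
\[
\sup_{P\in\mathcal P}EL(u(k))\ge c\min\{1,\sqrt{dt/k}\}.
\]
\item[(b)] Let $M=d/10$ and $w(x)=x/(x+0.1)$. Then $\sup_{P\in\mathcal P}EL(u(k))\ge c\min\{1,dt/k\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{The networks.} Write $S=\{1,\dots,d\}$. Draw independent uniform signs $\sigma_1,\sigma_3,\dots,\sigma_{d-1}$, and set $\sigma_{2l}=-\sigma_{2l-1}$. Controlled agents always poll the stubborn agent. Declare $H$ agents of $S_1$ to be hubs; the other agents of $S_1$ always poll a fixed hub. A hub polls herself with probability $1-b$, and polls $j\in S$ with probability $b(1+\epsilon\sigma_j)/d$. Here
\[
\epsilon:=\tfrac18\min\{1,\sqrt{dt_0/k}\},\qquad t_0:=1/(Hqb).
\]

For the first class, take $H=1$ and $b=3/(qt)\le1$. Then $t_0=t/3$ and $\tau\le(2+1/b)/q\le t$.

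For the second class, take $H=|S_1|>d$ and $b=1/(Hqt)\le1$. Then $t_0=t$. We have $\ell_i=1/(nb)$ at a hub and $\ell_j\le1/d$ on $S$, so $\kappa\le t$. Also $\Lambda\le2/(bq)\le2nt$.

In both cases, solving \eqref{eq:fp} gives
\begin{equation}\label{eq:hard}
F(u)=\frac{n-1}{2nd}\sum_{j\in S}(1+\epsilon'\sigma_j)w(u_j),\qquad\epsilon':=\frac{|S_1|}{n-1}\,\epsilon\in[\epsilon/2,\epsilon].
\end{equation}
The factor in front of the sum is at least $1/(4d)$.

\textit{The information available.} Fix the initial opinions. Later opinions and controls are functions of the activations, the polls and randomness independent of $\sigma$. Flipping one pair of signs affects only the polls of hubs, whose expected number up to time $k$ is $kHq$. Each such poll contributes a Kullback--Leibler divergence of $\frac{2b\epsilon}d\log\frac{1+\epsilon}{1-\epsilon}\le8b\epsilon^2/d$. The total is at most $8k\epsilon^2/(dt_0)\le1/8$. By Pinsker's inequality and convexity, the laws of $u(k)$ given $\sigma_j=1$ and given $\sigma_j=-1$ are within $1/4$ in total variation.

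(a) Let $v_j=w(u_j(k))\in[0,1]$. Since $w(x)\le x/2$, we have $\sum_jv_j\le d/4$. The total variation bound gives $E[\sigma_{2l-1}(v_{2l-1}-v_{2l})]\le1/4$ for each $l$. So the sum in \eqref{eq:hard} has mean at most $d/4+\epsilon'd/8$ at $u(k)$. The feasible control $u_j=1_{\sigma_j=1}$ makes it equal to $d/4+\epsilon'd/4$. The mean loss is therefore at least $\epsilon'/32$.

(b) Put $y_j=1+10u_j(k)$. Then $w(u_j(k))=1-1/y_j$ and $\sum_jy_j\le2d$. Define $\lambda>0$ and $y_\pm>0$ by $\lambda y_\pm^2=1\pm\epsilon'$ and $y_++y_-=4$. As $\epsilon'\le1/8$, we have $\lambda\in[1/5,1/4]$, $y_\pm\in[1,3]$ and $y_+-y_-\ge2\epsilon'$. The control $u_j=(y_{\sigma_j}-1)/10$ is feasible. Its advantage over $u(k)$ in the sum \eqref{eq:hard} is
\[
\sum_j\lambda y_{\sigma_j}^2\Big(\frac1{y_j}-\frac1{y_{\sigma_j}}\Big)\ge\sum_j\psi_{\sigma_j}(y_j),\qquad\psi_\pm(y):=\frac{\lambda(y-y_\pm)^2}y,
\]
where we added $\lambda\sum_j(y_j-y_{\sigma_j})\le0$. For $1\le y\le3$ we have $\psi_+(y)+\psi_-(y)\ge\lambda(y_+-y_-)^2/6\ge\epsilon'^2/8$. Both functions increase for $y\ge3$, so the bound holds for all $y\ge1$. Hence $E\psi_{\sigma_j}(y_j)\ge\frac12\cdot\frac34\cdot\epsilon'^2/8$ for each $j$, and the mean loss is at least $c\epsilon^2$.

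In both parts, some choice of the signs has expected loss at least this mean.
\end{proof}

Theorems \ref{thm:main}(ii) and \ref{thm:lower}(a) show that, in this range of parameters, the minimax loss over problems with $\tau\le t$ is of order $\min\{1,\sqrt{dt/k}\}$ at every time $k$, with or without concavity. On the second class, the remainder $2ne^{-k/(8\Lambda)}$ is at most $t/k$ once $k\ge Cnt\log n$. From then on, Theorem \ref{thm:main}(iii), and Theorem \ref{thm:concave}(b) with $\eta=1$, are sharp up to absolute constants as well.

\section{Further directions}\label{sec:further}

\noindent\textit{Computation:} Proposition \ref{prop:unif} reduces learning to optimization over a known chain. It would be useful to characterize the responses $\alpha_i(\cdot)$ and $w_i(\cdot)$ for which the latter can be approximated in polynomial time.

\noindent\textit{Short observation periods:} The bound in terms of $\kappa$ becomes informative only after a time of order $\Lambda\log n$. We do not know the optimal loss before that time as a joint function of $\kappa$ and $\tau$.

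\noindent\textit{Weaker observations:} All our schemes rely on seeing or relaying individual polls. The corresponding rates for a planner who sees only opinions remain to be found.

\end{document}
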